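# Class labels make Winner-Take-All bottlenecks symbolic as soon as they distinguish the inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner-take-all (WTA) bottlenecks recover categorical latent factors up to permutation when a linear readout reproduces the exact posterior probabilities of enough tasks. A classifier, however, is often only required to get its labels right, and labels give no linear equation between the representation and the latents. In this article, we determine how many random classification tasks force a symbolic representation from labels alone. Clearly, the labels must distinguish all latent vectors. We prove that, with high probability, not a single further task is needed: once the last pair of latent vectors has been separated, every network that classifies correctly represents the latents by a structured permutation. For $m\to\infty$ factors with $q$ categories each and Gaussian task weights, this happens after $(\pi/\sqrt2+o(1))\,m^{3/2}\log q$ tasks. We also determine the approach to this point. From $n=O(m)$ tasks on, the largest fraction of inputs on which a correct network can deviate from a symbolic code is $\exp(-(\sqrt2/\pi+o(1))\,n/\sqrt m)$.

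## 1 Introduction

Competition between neurons is one of the simplest mechanisms that produce a discrete code. Gutheil, Hitzginger and Legenstein [1] showed that it can also determine what the code means. In their model, the data depend on $m$ categorical latent factors, an encoder ends in $m$ winner-take-all (WTA) heads of matching size, and a linear readout is trained on many binary tasks. If the task matrix has full column rank and the readout outputs the exact posterior of every task, then each head encodes one factor and each neuron encodes one category.

Exact posteriors are essential to that argument. Inverting the output sigmoid turns them into a linear equation between the latents and the code, and the proof starts from this equation. This suggests a question: *if the network merely classifies correctly, must its code still be symbolic, and after how many tasks?* Each task now supplies one bit per input. The encoder is an arbitrary function, and the readout may choose new weights for every task, with arbitrarily small margins.

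There is one evident obstruction. If two latent vectors receive the same label in all tasks, the encoder can merge them. In this article, we show that for random tasks a symbolic code is enforced at the very task that removes this obstruction. Distinct labels by themselves only force the encoder to be one of the $(q^m)!$ bijections of the latent space, where $q$ is the number of categories per factor. At that same moment, the linear readout has already excluded all of them except the $m!\,(q!)^m$ structured permutations.

We then locate this moment, including its leading constant, and determine how far a correct network can be from a symbolic one before it.

## 2 Related work

**Identifiability through multi-task learning** The closest result is Theorem 1 of [1], which is applied there to the exact posteriors of at least $mq$ tasks. Johnston and Fusi [2] found that abstract representations emerge in networks trained on many classifications. Guarantees of linear identifiability were given by Roeder et al. [3] and Vafidis et al. [4]. Lachapelle et al. [5] recover individual latents using sparse readouts, and Zhou and Klindt [6] do so using non-negativity and an energy constraint. The identifiability theorems in [1, 3–6] assume that the model reproduces conditional distributions of the targets. We keep the architecture and conclusion of [1] and assume only correct decisions.

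**Random hyperplanes and perceptrons** Separation of points by random hyperplanes is studied in one-bit compressed sensing. The bounds of Jacques et al. [7] imply that $O(m^{3/2}\log m)$ Gaussian hyperplanes separate all latent vectors for fixed $q$. In that literature the decoder uses the true hyperplanes, whereas here both the code and the readout are free. An unseparated pair of neighbors resembles a solution of the $u$-function perceptron of Aubin, Perkins and Zdeborová [8]. Like them we use a second moment argument, which we combine with the weighting idea of Achlioptas and Peres [9]. We also use the classical monotonicity of threshold functions [10], a matrix inequality of Tropp [11], and a weak form of Lueker's result that random subset sums are dense [12].

## 3 Problem formulation

We use the matched setup of [1] and change what counts as solving a task.

**Latent features:** There are $m$ factors with $q\ge2$ categories each. Let $e_{j,a}$ be the standard basis vector of $\mathbb R^{mq}$ for category $a$ of factor $j$. A latent vector is $z=\sum_j e_{j,z_j}$ with $z_j\in\{1,\dots,q\}$, and $\mathcal Z$ is the set of all $q^m$ latent vectors. The *density* of $A\subseteq\mathcal Z$ is $|A|/q^m$.

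**WTA encoder:** The network observes an injective function of $z$ and maps it to $m$ WTA heads with $q$ neurons each. We place no restriction on the encoder, so the composition is an arbitrary map $f:\mathcal Z\to\mathcal Z$, which we call a *code*.

**Linear tasks:** Let $w_1,w_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^{mq}$. Task $t$ has logit and label
$$S_t(z)=\langle w_t,z\rangle,\qquad h_t(z)=\operatorname{sign}S_t(z).$$
This is the Bayes decision for a task in the sense of [1] (see Appendix A.1). The task *separates* $z$ and $z'$ if $h_t(z)\neq h_t(z')$.

**Readout layer:** A code $f$ is *$n$-correct* if for each $t\le n$ there is a readout vector $v_t\in\mathbb R^{mq}$ with
$$h_t(z)\,\langle v_t,f(z)\rangle>0\qquad\text{for all }z\in\mathcal Z. \tag{1}$$
A bias can be absorbed into $v_t$.

**Structured permutation:** A structured permutation is a permutation matrix $R$ that permutes the factors and the categories within each factor. The code $z\mapsto Rz$ is symbolic and always correct. If $f$ is $n$-correct, then so is $R^{-1}f$, and we call this replacement *relabeling*. The *defect* of $f$ is the minimum over $R$ of the density of $\{z:f(z)\ne Rz\}$. We write $\Delta_n$ for the largest defect of an $n$-correct code. It is non-increasing in $n$.

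**Two hitting times:** We compare
$$\tau_{\rm sep}=\min\{n:\text{the first $n$ tasks separate all pairs in }\mathcal Z\},\qquad \tau_{\rm sym}=\min\{n:\Delta_n=0\}.$$
Except in Proposition 4, $q$ is fixed and $m\to\infty$. "With high probability" (w.h.p.) means with probability tending to one over the tasks. Logarithms are natural.

## 4 Theoretical Results

Suppose that the first $n$ tasks leave $k$ disjoint pairs unseparated. The code that sends both members of each pair to the first member, and fixes everything else, satisfies Eq. (1) with $v_t=w_t$. It differs from every bijection in at least $k$ places. Hence
$$\Delta_n\ge kq^{-m},\qquad\text{and in particular}\qquad\tau_{\rm sym}\ge\tau_{\rm sep}. \tag{2}$$
Define
$$p=\frac{\sqrt2}{\pi\sqrt m},\qquad n^*=\frac{m\log q}{p}=\frac{\pi}{\sqrt2}\,m^{3/2}\log q .$$
A task separates two latent vectors that differ in one factor with probability $(1+o(1))p$. Thus $n^*$ is the point at which the expected fraction of unseparated neighbors has fallen to about $q^{-m}$. Our main result is that the inequality between the two hitting times is an equality.

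**Theorem 1.** *With high probability, $\tau_{\rm sym}=\tau_{\rm sep}$. Moreover, $\tau_{\rm sym}/n^*\to1$ in probability.*

Far fewer tasks make the code symbolic on almost all inputs.

**Theorem 2.** *There is a constant $C_0=C_0(q)$ such that, for every $\varepsilon>0$ and every sequence $n=n(m)$ with $C_0m\le n\le(1-\varepsilon)n^*$, w.h.p.*
$$\Delta_n=e^{-(1+o(1))pn}.$$

A linear number of tasks is necessary here, since merging all vectors with equal labels gives $\Delta_n\ge1-2^nq^{-m}$. Both theorems rest on a description of all correct codes: after relabeling, the true task weights are themselves a correct readout, except in a very thin layer around each decision boundary.

**Theorem 3.** *There is a constant $C_0=C_0(q)$ such that w.h.p. the following holds for all $C_0m\le n\le m^2$. Every $n$-correct code $f$ can be relabeled so that, for all $z\in\mathcal Z$ and $t\le n$,*
$$h_t(f(z))=h_t(z)\qquad\text{or}\qquad|S_t(f(z))|<m^{-4}.$$

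The proof replaces the linear equation of [1] by an order relation. Switching one head from neuron $a$ to neuron $b$ moves each readout in a fixed direction, whatever the other heads do. So no task can separate two input pairs related by this switch in opposite directions. A spectral estimate shows that most such pairs differ in few factors, and random tasks then force almost all of them to differ in the same single factor. We improve this to an exponentially small defect, which determines the readouts accurately enough to control the remaining inputs.

The same order relation gives a cruder bound that needs no asymptotics. It is logarithmic in $q$, whereas the rank condition of [1] is linear in $q$.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for all $m,q\ge2$ and all $n$,*
$$\mathbb P(\tau_{\rm sym}>n)\le2q^{4m}e^{-cn/m^2}.$$
*In particular, the labels of $O(m^3\log q)$ tasks suffice.*

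All proofs are given in the appendix.

## 5 Discussion

The symbolic representations of [1] do not depend on calibrated outputs. With random tasks, a matched WTA bottleneck needs no supervision beyond what is needed to tell its inputs apart. A number of tasks linear in $m$ fixes the code on all but a vanishing fraction of the inputs. The remaining tasks, of order $m^{3/2}$, are spent on rare pairs of neighboring latent vectors.

Our results concern networks that classify every input correctly. They do not show that training finds such a network, and they do not cover label errors or oversized heads. The task weights are Gaussian, while the experiments of [1] sample tasks from Dirichlet distributions, for which we do not claim the constant in $n^*$. Finally, Theorems 1–3 are asymptotic and make no numerical prediction for small $m$.

## A Technical appendices

### A.1 Definitions and derivations for Section 3

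**Gaussian tasks as Bayes decisions:** Given $w$, let the factors be independent within each class. Make them uniform in class 0, and in class 1 give category $a$ of factor $j$ probability proportional to $e^{w_{j,a}}$. Choose the prior odds to cancel the normalizing constants. The posterior log-odds are then $\langle w,z\rangle$.

**Notation:** In A.1–A.4, $m$ is sufficiently large, and $c,C$ are positive constants that depend only on $q$ and may change between occurrences. We drop the index $t$ when discussing one task, and we regard $S$ as a linear function on $\mathbb R^{mq}$.

A *difference* is a vector $d=z'-z$ with distinct $z,z'\in\mathcal Z$. Its *length* $D$ is the number of factors in which $z$ and $z'$ differ, also called their *distance*. Thus $\|d\|^2=2D$. A *step* is a difference $e_{j,b}-e_{j,a}$ of length one. There are at most $(mq^2)^D\le m^{2D}$ differences of length $D$.

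Let $\mathbf 1$ be the all-ones vector, $\tilde z=z-\mathbf 1/q$ and $\mu=S(\mathbf 1)/q$. Then $S(z)=\mu+S(\tilde z)$, and $\mu\sim N(0,m/q)$ is the mean of $S$ over $\mathcal Z$. All differences and all vectors $\tilde z$ are orthogonal to $\mathbf 1$.

**Basic estimates:** A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. At distance $D$, this probability is
$$p_D=\tfrac1\pi\arccos(1-D/m)\ge p\sqrt D,\qquad p_1=(1+o(1))p. \tag{3}$$
The number $M_D$ of latent vectors at distance $D$ from a given one satisfies
$$M_D\le(eqm/D)^D\le e^{C\sqrt{mD}}. \tag{4}$$

### A.2 Proof of Theorem 3

We first prove seven lemmas. Lemmas 1–4 show that a correct code respects most steps, Lemmas 5 and 6 make its defect exponentially small, and Lemma 7 determines the readouts.

**Lemma 1.** *Let $d\ne d'$ be differences of lengths $D,D'$, and let $P_0$ be the orthogonal projection onto their span. With probability at least $c/\sqrt D$,*
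$$\|P_0w\|\le7,\qquad S(d)\ge1,\qquad S(d')\le-\sqrt{D'/D}.$$

*Proof.* If $d'=-d$, use the event $S(d)/\|d\|\in[6,7]$. Otherwise the span is a plane. Let $\varphi$ be the angle between $d$ and $d'$, and let $a\le b$ be their squared norms. The vectors are distinct and have entries in $\{0,\pm1\}$, so $\langle d,d'\rangle\le\min(a,b-1)$. If $\varphi<\pi/2$, this gives
$$\sin^2\varphi\ge\frac{\max(b-a,1)}b\ge\frac1{a+1}.$$
In all cases, therefore, $\varphi\ge(3D)^{-1/2}$.

The sector of the plane in which $\langle u,d\rangle>0>\langle u,d'\rangle$ has opening angle $\varphi$. With probability at least $c\varphi$, the vector $P_0w$ lies in its middle third and has norm in $[6,7]$. Then $S(d)/\|d\|$ and $-S(d')/\|d'\|$ are both at least $6\sin(\varphi/3)\ge(2D)^{-1/2}$. ∎

Put $N=\lceil C_1m\rceil$ for a sufficiently large constant $C_1$. Let $\ell(z,z')$ count the tasks $t\le N$ that separate $z$ and $z'$.

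**Lemma 2.** *W.h.p. the following hold.*

*(a) There is a set $\mathcal G$ of density at least $1-1/m$ such that $\ell(z,z')\ge\sqrt{mD}$ for all $z\in\mathcal G$, all $D$, and all $z'$ at distance $D$ from $z$.*

*(b) For every $s\in\{\pm1\}^N$, the function $\sum_{t\le N}s_th_t$ has variance at most $2N\log m$ under the uniform distribution on $\mathcal Z$.*

*Proof.* (a) By Eq. (3), $\ell(z,z')$ is binomial with mean at least $0.45C_1\sqrt{mD}$. By the Chernoff bound and Eq. (4), a fixed $z$ fails with probability at most $\sum_De^{(C-0.05C_1)\sqrt{mD}}\le e^{-\sqrt m}$. Apply Markov's inequality to the density of the failing $z$.

(b) Work in $L^2(\mathcal Z)$ with the uniform measure. Let $\bar h_t$ be $h_t$ minus its mean, and put $X_t=\bar h_t\otimes\bar h_t$ and $Y=\sum_{t\le N}X_t$. Then $0\preceq X_t\preceq I$ and $\operatorname{tr}X_t\le1$. The Gram matrix of the $\bar h_t$ has norm $\|Y\|$, so it suffices to show that $\|Y\|\le2\log m$.

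The operator $\mathbb EX_t$ is the compression to mean-zero functions of the operator with kernel
$$\mathbb E\,h(z)h(z')=\tfrac2\pi\arcsin(\langle z,z'\rangle/m).$$
By the power series of $\arcsin$, this kernel is a convex combination of powers $(\langle z,z'\rangle/m)^r$. Such a power is the probability that $z$ and $z'$ agree on $r$ independently drawn factors. The operator is therefore the average of $q^{-|U|}\,\mathbb E[\,\cdot\mid(z_j)_{j\in U}]$ over a random set $U$ of factors whose law is invariant under permutations.

Choose an orthonormal basis of the functions on $\{1,\dots,q\}$ that contains the constant function. Its product basis diagonalizes all these conditional expectations. A basis function that depends on factor $j$ has eigenvalue at most
$$\mathbb E\big[q^{-|U|}1_{j\in U}\big]=\mathbb E\big[q^{-|U|}|U|\big]/m\le1/m.$$
Hence $\|\mathbb EY\|\le C$ and $\operatorname{tr}\mathbb EY\le N$.

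A sum $Y$ of independent matrices with $0\preceq X_t\preceq I$ satisfies $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbb EY}$ [11, Lemmas 3.4 and 5.8]. Subtracting $\operatorname{tr}I$ from both sides gives $\mathbb E(e^{\|Y\|}-1)\le CN$. So $\mathbb P(\|Y\|>2\log m)\le CN/(m^2-1)\to0$. ∎

**Lemma 3.** *W.h.p. the following holds for all distinct differences $d,d'$ of lengths $D\le\log^2m$ and $D'\le m^{0.6}$, and all sets $A,A'\subseteq\mathcal Z$ of densities at least $m^{-4D}$ and $m^{-4D'}$. There are $t\le N$, $x\in A$ and $x'\in A'$ with*
$$S_t(x)<0<S_t(x+d),\qquad S_t(x')>0>S_t(x'+d'). \tag{5}$$

*Proof.* Put $K=\lceil m^{1/3}\rceil$ and $K'=\lceil m^{0.01}\rceil$. Call $(x_1,\dots,x_{K+K'})\in\mathcal Z^{K+K'}$ *generic* if, for all $i<k$,
$$|\langle\tilde x_i,\tilde x_k\rangle|\le\begin{cases}m^{0.55}&\text{if }i\le K,\\ m^{0.85}&\text{if }i>K.\end{cases}$$
For fixed $y$, Hoeffding's inequality bounds the density of $\{x:|\langle\tilde x,\tilde y\rangle|>u\}$ by $2e^{-2u^2/m}$. For the two values of $u$ above, this is smaller than the density of $A$, respectively $A'$, by a superpolynomial factor. Hence at least half of the tuples in $A^K\times(A')^{K'}$ are generic.

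Fix $d,d'$ and a generic tuple. Say that a task *succeeds* if Eq. (5) holds for some $x$ among the first $K$ entries and some $x'$ among the last $K'$. We bound the probability of success from below.

Let $P$ project onto the span of $d,d',\mathbf 1$. With probability at least $c/\sqrt D$, the event of Lemma 1 holds and $\|Pw\|\le8$. Condition on such a value of $Pw$. The variables $S(x_k)$ are then jointly Gaussian with means at most $8\sqrt m$ in absolute value. Their covariance $\Sigma$ is the Gram matrix of the vectors $\tilde x_k-P_0\tilde x_k$.

We have $\|P_0\tilde x_k\|^2=\|P_0x_k\|^2\le D+D'\le2m^{0.6}$. So the diagonal entries of $\Sigma$ lie between $m/2-2m^{0.6}$ and $m$. In each row, the absolute values of the other entries sum to at most
$$(K+K')(m^{0.55}+2m^{0.6})+K'm^{0.85}=o(m).$$
Thus $\Sigma\succeq(m/4)I$, and we can write $S(x_k)=\zeta_k+\frac12\sqrt m\,g_k$. Here the $g_k$ are independent standard Gaussians, independent of $(\zeta_k)$, and $\mathbb E\zeta_k^2\le65m$.

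By Markov's inequality, with probability at least $1/2$, at least half of the indices in each of the two groups satisfy $|\zeta_k|\le30\sqrt m$. Condition also on such $(\zeta_k)$. Each such $k\le K$ has $S(x_k)\in(-1,0)$ with probability at least $c/\sqrt m$. Each such $k>K$ has $S(x_k)\in(0,\sqrt{D'/D})$ with probability at least $c\sqrt{D'/(Dm)}$. These events are independent, and $K$ and $K'\sqrt{D'}$ are at most $\sqrt m$. Altogether, a task succeeds with probability at least $cKK'\sqrt{D'}/(Dm)$.

All $N\ge m$ tasks therefore fail with probability at most $e^{-2\Lambda}$, where $\Lambda=cKK'\sqrt{D'}/D$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$, the generic tuples on which all tasks fail form at most a fraction $e^{-\Lambda}$ of $\mathcal Z^{K+K'}$.

Uniformly over the allowed lengths,
$$\frac{\Lambda}{(KD+K'D')\log m}\ge c\min\Big\{\frac{m^{0.01}}{\log^5m},\frac{m^{1/30}}{\log^3m}\Big\}\to\infty .$$
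This permits a union bound over the lengths and the at most $m^{2D+2D'}$ choices of $d,d'$. It also gives $e^{-\Lambda}<\frac12m^{-4DK-4D'K'}$. Hence, for all admissible $A,A'$, some task succeeds on some generic tuple in $A^K\times(A')^{K'}$. ∎

**Lemma 4.** *W.h.p. every $N$-correct code $f$ can be relabeled so that, for every step $d=e_{j,b}-e_{j,a}$, the set*
$$\{z:\ z_j=a,\ f(z+d)-f(z)\ne d\}$$
*has density at most $m^{-0.55}$.*

*Proof.* Assume the conclusions of Lemmas 2 and 3. Vectors with different labels have different images under $f$, so $f$ is injective on $\mathcal G$. Fix a step $u=e_{j,b}-e_{j,a}$, and let $\mathcal M$ be the set of pairs $(z,z')\in\mathcal G^2$ with $f(z')-f(z)=u$. These pairs are disjoint, and $|\mathcal M|\ge(1/q-1/m)q^m$.

Let $s_t$ be the sign of $\langle v_t,u\rangle$, with $s_t=1$ if it vanishes. By Eq. (1), every pair in $\mathcal M$ satisfies
$$s_t\big(h_t(z')-h_t(z)\big)\ge0\qquad(t\le N). \tag{6}$$
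So $H=\sum_ts_t\bar h_t$ satisfies $H(z')-H(z)=2\ell(z,z')$. For a pair at distance $D$, Lemma 2(a) gives $4mD\le2H(z)^2+2H(z')^2$. Summing over the disjoint pairs and using Lemma 2(b), we obtain
$$\sum_{(z,z')\in\mathcal M}\operatorname{dist}(z,z')\le Cq^m\log m. \tag{7}$$

Call a difference of length $D$ *popular* if it equals $z'-z$ for at least $m^{-4D}q^m$ pairs in $\mathcal M$. Unpopular differences account for at most $\sum_Dm^{-2D}q^m\le2m^{-2}q^m$ pairs. By Eq. (7), only $o(q^m)$ pairs have distance above $\log^2m$. Hence there is a popular difference $d$ of length at most $\log^2m$.

No other difference of length at most $m^{0.6}$ is popular, since Eq. (5) would contradict Eq. (6). Using Eq. (7) again, all but $O(\delta q^m)$ pairs have difference $d$, where $\delta=m^{-0.6}\log m$. A difference of length $D$ occurs for only $q^{m-D}$ pairs in $\mathcal Z^2$. So $d$ is a step, say $d=e_{i,b'}-e_{i,a'}$.

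By injectivity on $\mathcal G$, the set $\{z:f(z)_j=a\}$ has density at most $1/q+1/m$. It therefore agrees with $\{z:z_i=a'\}$ up to density $O(\delta)$. The same holds for $b$ and $b'$. The sets belonging to two different categories, of the same or of different factors, differ in density at least $1/q$. So each neuron $(j,a)$ is matched in this way to a unique category, and the neurons of one head are matched bijectively to the categories of one factor.

Two neurons in different heads are active together on a set of density at most $q^{-2}+1/m$. They cannot be matched to the same category, so different heads are matched to different factors. The matching is thus a structured permutation. After relabeling by it, $d=u$ for every step $u$, and the exceptional set has density $O(\delta)\le m^{-0.55}$. ∎

We next show that many latent vectors lie close to each decision boundary. Put $\eta=m^{-6}$ and $\gamma_j=S(e_{j,2}-e_{j,1})$. The $\gamma_j$ are independent $N(0,2)$ variables. Fix $\lfloor\sqrt m\rfloor$ disjoint *blocks* of $\lfloor m^{0.1}\rfloor$ factors each.

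**Lemma 5.** *Fix $B>0$. There is $c_B>0$ such that w.h.p. every task $t\le m^2$ has all its weights in $[-\log m,\log m]$ and has the following properties.*

*(a) For every block and every interval $J\subseteq[-4\log m,4\log m]$ of length $\eta$, some nonempty set of at most $\log^2m$ factors of the block has $\sum\gamma_j\in J$.*

*(b) Prescribe the categories of at most $3\log^2m$ factors, and let $J\subseteq[-1,1]$ be an interval of length $\eta$. The vectors $z$ with these categories and $S(z)\in J$ have density at least $e^{-m^{0.2}}$.*

*(c) If $|\mu|\le B\sqrt m$, then for all $j,a$ the set $\{z:z_j=a,\ -1<S(z)<0\}$ has density at least $c_B/\sqrt m$.*

*Proof.* Call factor $j$ *moderate* if $\gamma_j\in[1/4,1/2]$. With probability $1-O(m^{-3})$, a task has at least $cm$ moderate factors and satisfies
$$\max_{j,a}|w_{j,a}|\le\log m,\qquad|\mu|\le\sqrt m\log m,\qquad\sum_j\max_a|w_{j,a}|^3\le Cm.$$
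The last bound follows from Markov's inequality for the sixth central moment, and the others from Gaussian and binomial tails. We may assume these properties for all $t\le m^2$.

(a) It suffices to treat a grid of intervals of length $\eta'=\eta/3$. Put $k=\lfloor\log^2m\rfloor$, take a group of $2k$ factors, and let $X$ count its $k$-element subsets with sum in a given grid interval. Each sum is $N(0,2k)$, with density at least $c/\sqrt k$ on that interval. The sums of two subsets with overlap $i<k$ have covariance determinant $4(k^2-i^2)\ge4$, so their joint density is at most one.

With $L=\binom{2k}k\eta'\ge1$, we get $\mathbb EX\ge cL/\sqrt k$ and $\mathbb EX^2\le L+L^2$. Hence $\mathbb P(X>0)\ge c/k$. A block contains at least $m^{0.1}/(3k)$ disjoint groups, so it fails with probability at most $\exp(-cm^{0.1}/k^2)$. There are only polynomially many tasks, blocks and grid intervals.

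(b) Choose a block that avoids the prescribed factors, and set its factors to category 1. Let $\nu$ be the uniform distribution on the remaining, free factors. The mean of $S$ under $\nu$ is at most $2\sqrt m\log m$ in absolute value.

Define $\nu^+$ from $\nu$ by independently resetting each free factor, with probability $m^{-0.45}$, to its category of largest weight. The moderate factors raise the mean by at least $cm^{0.55}$, and no factor lowers it. The variance is at most $m\log^2m$, so $\nu^+(S>0)\ge1/2$. Moreover,
$$\mathbb E_\nu(d\nu^+/d\nu)^2\le\big(1+(q-1)m^{-0.9}\big)^m\le e^{qm^{0.1}}.$$
By Cauchy–Schwarz, $\nu(S>0)\ge\frac14e^{-qm^{0.1}}$. Using the smallest weights gives the same bound for $\nu(S<0)$.

Take two independent samples from $\nu$ and change the first into the second, one factor at a time. Every intermediate vector has law $\nu$, and each change moves $S$ by at most $2\log m$. If the samples have opposite signs, some vector on the way has $|S|\le2\log m$. Hence
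$$\nu(|S|\le2\log m)\ge\frac{e^{-2qm^{0.1}}}{16(m+1)}.$$
By (a), each such assignment of the free factors has a completion on the block with $S\in J$. Fixing the block and the prescribed factors costs a factor of at most $q^{2m^{0.1}}$ in density, which proves (b).

(c) Set factor $j$ to $a$, and set $r$ other moderate factors to category 1, where $r$ is a constant. As a function of the remaining uniform factors, $S$ has mean at most $(B+1)\sqrt m$ in absolute value and variance between $cm$ and $Cm$. The third absolute central moments of its summands add up to at most $Cm$. The Berry–Esseen theorem gives
$$\mathbb P_z(-r/4\le S\le-1)\ge\big(c'_B(r/4-1)-C\big)/\sqrt m,$$
with $c'_B>0$ and $C$ independent of $r$. Choose $r$ so that this is at least $1/\sqrt m$.

Now switch the $r$ moderate factors to category 2 one by one. This raises $S$ from at most $-1$ to at least $0$ in increments of at most $1/2$, so $S$ visits $(-1,0)$. We may take $c_B=q^{-r-1}$. ∎

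**Lemma 6.** *If $C_0\ge C_1$ is a sufficiently large constant, then w.h.p. every $\lceil C_0m\rceil$-correct code has defect at most $e^{-\sqrt m}$.*

*Proof.* Call a task a *witness* for a step $d$ if $S(d)\ge1$ and $|\mu|\le B\sqrt m$, with a constant $B$ that we now choose.

Fix $z$, a step $d$, and $z'$ at distance $D'\ge1$ from $z$ with $z'-z\ne d$. By Lemma 1, with probability at least some constant $c_1>0$, we have $S(d)\ge1$ and $S(z'-z)\le-\sqrt{D'}$. Since $S(\tilde z)$ has variance at most $m$, we can choose $B$ so that $|S(\tilde z)|\le(B-1)\sqrt m$ fails with probability at most $c_1/2$.

These three conditions are jointly independent of $\mu$. Given them, $S(z)=\mu+S(\tilde z)$ lies in $(0,\sqrt{D'})$ with probability at least $c\sqrt{D'/m}$, and in that case $|\mu|\le B\sqrt m$. So with probability at least $c\sqrt{D'/m}$, the task is a witness for $d$ and satisfies $S(z)>0>S(z')$.

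Call $z$ *safe* if, for all such $d$ and $z'$, one of the first $\lceil C_0m\rceil$ tasks has this property. By Eq. (4), a fixed $z$ is unsafe with probability at most
$$mq^2\sum_{D'}e^{(C-cC_0)\sqrt{mD'}}\le e^{-3\sqrt m}.$$
So w.h.p. the unsafe vectors have density at most $e^{-2\sqrt m}$.

Let $f$ be $\lceil C_0m\rceil$-correct and relabeled as in Lemma 4. Suppose that one of these tasks, $t$, is a witness for $d$. By Lemma 5(c), the vectors $x$ with $x+d\in\mathcal Z$ and $S_t(x)<0<S_t(x+d)$ have density at least $c_B/\sqrt m>m^{-0.55}$. One of them has $f(x+d)-f(x)=d$, so $\langle v_t,d\rangle>0$. By Eq. (1) and the definition of safety, it follows that for every safe $z$ and every step $d$,
$$f(z')-f(z)=d\quad\Longrightarrow\quad z'-z=d. \tag{8}$$

A safe vector is separated from all other vectors. Hence $f$ is injective on the safe vectors, and the complement of its image has density at most $e^{-2\sqrt m}$. Therefore, outside a set of density $(1+mq)e^{-2\sqrt m}\le e^{-\sqrt m}$, the vector $z$ is safe and all vectors at distance one from $f(z)$ are in the image of $f$.

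For such a $z$ and any $j$, put $a=f(z)_j$ and apply Eq. (8) to $d=e_{j,b}-e_{j,a}$ for some $b\ne a$. It gives $z+d\in\mathcal Z$, which forces $z_j=a$. Thus $f(z)=z$. ∎

**Lemma 7.** *W.h.p. the following holds for all $t\le m^2$ and all $v\in\mathbb R^{mq}$. If $h_t(y)\langle v,y\rangle>0$ outside an exceptional set of density at most $e^{-\sqrt m}$, then this inequality holds for every $y\in\mathcal Z$ with $|S_t(y)|\ge m^{-4}$.*

*Proof.* Assume the conclusions of Lemma 5. Let $d$ be a difference of length at most $3\log^2m$. By Lemma 5(b), the vectors $x$ with $x+d\in\mathcal Z$ and $-\eta<S(x)<0$ have density greater than $2e^{-\sqrt m}$. For one of them, neither $x$ nor $x+d$ is exceptional. Hence
$$S(d)\ge\eta\quad\Longrightarrow\quad\langle v,d\rangle>0. \tag{9}$$

Let $S(y)\ge m^{-4}$. By Lemma 5(b), there is a non-exceptional $x$ with $0<S(x)<\eta$. Write $y-x=d_1+\dots+d_k$ as a sum of steps in distinct factors. The numbers $S(d_i)-3\eta$ have positive sum and lie in $[-3\log m,3\log m]$. Lowering the positive ones, we obtain numbers $\delta_i\le S(d_i)-3\eta$ in the same interval with sum zero.

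Order the steps so that all partial sums $b_i=\delta_1+\dots+\delta_i$ lie in this interval as well. This is achieved by following each nonzero partial sum with a term of the opposite sign. Note that $b_0=b_k=0$.

Put $u_0=u_k=0$. For $i=1,\dots,k-1$ in turn, choose a block that avoids the factors of $d_i$, $d_{i+1}$ and $u_{i-1}$. Lemma 5(a) provides a difference $u_i$ on that block, of length at most $\log^2m$, with $|S(u_i)-b_i|\le\eta$. For each $i\le k$, the vector $d_i+u_{i-1}-u_i$ is a difference of length at most $3\log^2m$, and
$$S(d_i+u_{i-1}-u_i)\ge\delta_i+3\eta+b_{i-1}-b_i-2\eta=\eta.$$
These differences sum to $y-x$. By Eq. (9), $\langle v,y\rangle>\langle v,x\rangle>0$.

If $S(y)\le-m^{-4}$, choose a non-exceptional $x$ with $-\eta<S(x)<0$ and apply the same argument to $x-y$. ∎

*Proof of Theorem 3.* Assume the conclusions of Lemmas 6 and 7, and let $f$ be $n$-correct with $C_0m\le n\le m^2$. After relabeling, $f(y)=y$ outside a set of density at most $e^{-\sqrt m}$. By Eq. (1), each $v_t$ with $t\le n$ satisfies the hypothesis of Lemma 7. So whenever $|S_t(f(z))|\ge m^{-4}$,
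$$h_t(f(z))=\operatorname{sign}\langle v_t,f(z)\rangle=h_t(z).\qquad∎$$

### A.3 Proof of Theorem 2

We first count unseparated neighbors.

**Lemma 8.** *Let $m\le n\le(1-\varepsilon)n^*$ and $d=e_{m,2}-e_{m,1}$. W.h.p. the first $n$ tasks leave at least a fraction $e^{-(1+o(1))pn}$ of the $q^{m-1}$ disjoint pairs $(z,z+d)$ unseparated.*

*Proof.* Index the pairs by $x\in\{1,\dots,q\}^{m-1}$. Let $\bar w_{t,j}$ be the mean weight of factor $j$ in task $t$, and put
$$G_t(x)=\frac{\sum_{j<m}(w_{t,j,x_j}-\bar w_{t,j})}{\sqrt{(m-1)(1-1/q)}}.$$
These are standard Gaussians, independent for different $t$. If $x$ and $x'$ agree in a fraction $\alpha$ of their entries, then $G_t(x)$ and $G_t(x')$ have correlation $\rho=(q\alpha-1)/(q-1)$.

Condition on all $\bar w_{t,j}$ and on the weights of factor $m$, which are independent of the $G_t$. Task $t$ separates pair $x$ exactly when $G_t(x)$ lies in an interval $J_t$ that does not depend on $x$. Its length is $\lambda_t=|S_t(d)|/\sqrt{(m-1)(1-1/q)}$. Let $a_t\le\lambda_t$ be its standard Gaussian measure, so that $\mathbb Ea_t=p_1$. By Chebyshev's inequality and Gaussian tails, w.h.p.
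$$\sum_ta_t=(1+o(1))pn,\qquad\sum_t\lambda_t^2\le Cn/m,\qquad\lambda_t\le m^{-0.4},\qquad J_t\subseteq[-\log m,\log m].$$
Fix such intervals. Note that $n/m=o(pn)$ and $n/m\le C\sqrt m$.

Let $G$ be a standard Gaussian, and define weights
$$\omega_t(g)=(1+\theta_tg)\,1_{g\notin J_t},\qquad\theta_t=\frac{\mathbb E[G\,1_{G\in J_t}]}{\mathbb E[G^2\,1_{G\notin J_t}]}=O(\lambda_t).$$
The choice of $\theta_t$ gives $\mathbb E[G\omega_t(G)]=0$. Both $\mathbb E\omega_t(G)$ and $\mathbb E\omega_t(G)^2$ equal $1-a_t+O(\lambda_t^2)$.

Write $\omega_t(g)=1+\theta_tg-\psi_t(g)$, where $\psi_t$ is supported on $J_t$ and $|\psi_t|\le2$. Let $\hat\psi_{t,k}$ be its coefficients in the orthonormal Hermite basis. For standard Gaussians $G,G'$ with correlation $\rho\in(-1,1)$, and with $r=\max(|\rho|,1/2)$,
$$\big|\operatorname{Cov}(\omega_t(G),\omega_t(G'))\big|=\Big|\sum_{k\ge2}\rho^k\hat\psi_{t,k}^2\Big|\le4\rho^2\sum_{k\ge0}r^k\hat\psi_{t,k}^2\le\frac{C\rho^2\lambda_t^2}{\sqrt{1-r^2}}. \tag{10}$$
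For the last step, the sum equals $\mathbb E\psi_t(G)\psi_t(G'')$ for Gaussians of correlation $r$, whose joint density is at most $1/(2\pi\sqrt{1-r^2})$.

Let $X$ be the average over $x$ of $\prod_{t\le n}\omega_t(G_t(x))$. Then $\mathbb EX=e^{-(1+o(1))pn}$, and $\mathbb EX^2/(\mathbb EX)^2$ is the average over $x,x'$ of
$$Q(x,x')=\prod_{t\le n}\frac{\mathbb E\,\omega_t(G_t(x))\,\omega_t(G_t(x'))}{(\mathbb E\omega_t(G))^2}.$$
By Cauchy–Schwarz, $|Q|\le e^{(1+o(1))pn}\le q^{(1-\varepsilon/2)m}$.

Choose a constant $\kappa\in(0,1/2)$ so small that the pairs $x,x'$ with $|\rho|>1-\kappa$ form at most a fraction $q^{-(1-\varepsilon/4)m}$. This is possible because such an $x'$ lies within distance $\kappa m$ of $x$ or, if $q=2$, of its complement. These pairs contribute $o(1)$ to the average.

For the other pairs, Eq. (10) gives $|Q|\le\exp(C_\kappa\sqrt m\,\rho^2)$. For uniform $x,x'$, Hoeffding's inequality gives $\mathbb P(|\rho|>u)\le2e^{-cmu^2}$, so this bound has average $1+o(1)$. Hence $\mathbb EX^2=(1+o(1))(\mathbb EX)^2$, and w.h.p. $X\ge\mathbb EX/2$.

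It remains to remove the weights. Let $\beta$ be the fraction of unseparated pairs, which are the only pairs that contribute to $X$. For a fixed even $k$, let $T_k$ be the average over $x$ of $\prod_t(1+\theta_tG_t(x))^k$. Then $\mathbb ET_k=e^{O_k(n/m)}$, so w.h.p. $T_k\le e^{o(pn)}$. Hölder's inequality gives $X\le\beta^{1-1/k}T_k^{1/k}$. Hence w.h.p.
$$\beta\ge\exp\Big(-\Big(\frac k{k-1}+o(1)\Big)pn\Big).$$
Since $k$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* The lower bound follows from Lemma 8 and Eq. (2).

For the upper bound, call distinct $z,z'$ *$n$-weak partners* if no task $t\le n$ separates them with both $|S_t(z)|\ge m^{-4}$ and $|S_t(z')|\ge m^{-4}$. Since $\mathbb P(|S(z)|<m^{-4})\le m^{-4}$, for $n\le m^2$ two vectors at distance $D$ are $n$-weak partners with probability at most
$$(1-p_D+2m^{-4})^n\le2e^{-pn\sqrt D}. \tag{11}$$

By Theorem 3, after relabeling, every $z$ with $f(z)\ne z$ has the $n$-weak partner $f(z)$. So $\Delta_n$ is at most the density of vectors that have an $n$-weak partner. The expectation of this density is at most $2\sum_DM_De^{-pn\sqrt D}$.

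For $D\ge2$ and $n\ge C_0m$, we have $pn(\sqrt D-1)\ge0.1C_0\sqrt{mD}$. Enlarging $C_0$ if necessary, Eq. (4) gives $M_De^{-pn\sqrt D}\le e^{-pn}$. As $M_1\le mq$, the expectation is at most $4mq\,e^{-pn}$. By Markov's inequality, for any sequence $C_0m\le n\le m^2$, w.h.p.
$$\Delta_n\le m^2e^{-pn}. \tag{12}$$
Since $\log m=o(pn)$, this proves the theorem. ∎

### A.4 Proof of Theorem 1

Fix $\varepsilon\in(0,0.05)$. At $n=\lceil(1+\varepsilon)n^*\rceil$, Eq. (12) gives $\Delta_n<q^{-m}$, and hence $\Delta_n=0$. Together with Lemma 8 and Eq. (2), this shows that w.h.p.
$$(1-\varepsilon)n^*\le\tau_{\rm sep}\le\tau_{\rm sym}\le\lceil(1+\varepsilon)n^*\rceil.$$
It remains to prove that the two times are equal. Put $n_0=\lceil0.9n^*\rceil$. The following three properties hold w.h.p.

*(i) All $n_0$-weak partners have distance one.* By Eq. (11), the expected number of such pairs at distance $D$ is at most $2q^mM_Dq^{-0.9m\sqrt D}$. For $2\le D\le8$, this is exponentially small because $M_D$ is polynomial in $m$ and $0.9\sqrt2>1$. For $D\ge9$, use $M_D\le q^m$.

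*(ii) No vector has two $n_0$-weak partners.* By (i), it suffices to consider the at most $q^m(mq)^2$ triples consisting of a vector $z$ and two vectors at distance one from it. A task that is not constant on a triple separates exactly two of its three pairs. By Eq. (3), it is therefore non-constant with probability at least $3p/2$. With probability at least $3p/2-3m^{-4}$, it is non-constant and all three logits have absolute value at least $m^{-4}$. Such a task excludes one of the two vectors as a weak partner of $z$. The expected number of remaining triples is at most $2(mq)^2q^{m-1.35m}\to0$.

*(iii) $|S_t(d)|\ge2m^{-4}$ for every step $d$ and every $t\le m^2$.* The failure probability is at most $m^2\cdot mq^2\cdot2m^{-4}\to0$.

Now let $n=\tau_{\rm sep}$, which lies between $n_0$ and $m^2$. Let $f$ be $n$-correct and relabeled as in Theorem 3. All latent vectors have different label vectors, so $f$ is a bijection.

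Suppose that $y=f(z)\ne z$. By injectivity, $f(y)\ne y$. By Theorem 3, both $z$ and $f(y)$ are $n_0$-weak partners of $y$. So $f(y)=z$ by (ii), and $y-z$ is a step by (i).

Some task $t\le n$ separates $y$ and $z$. Theorem 3, applied once to $z$ and once to $y$, gives $|S_t(y)|<m^{-4}$ and $|S_t(z)|<m^{-4}$. Then $|S_t(y-z)|<2m^{-4}$, which contradicts (iii). So the relabeled code is the identity, $\Delta_n=0$, and $\tau_{\rm sym}=\tau_{\rm sep}$. ∎

### A.5 Proof of Proposition 4

Here $m,q\ge2$ are arbitrary and $c$ is absolute. Let $x,x',y,y'\in\mathcal Z$ be distinct with $x'-x\ne y'-y$. We claim that, with probability at least $c/m^2$,
$$S(x)<0<S(x'),\qquad S(y)>0>S(y'). \tag{13}$$

First, the segments $[x,y']$ and $[x',y]$ are disjoint. A vertex of the cube does not lie between two other vertices, so a common point would be interior to both segments. An interior point of a segment between binary vectors determines the sum of the endpoints, because its fractional coordinates are exactly those where the endpoints differ. This would give $x+y'=x'+y$, contrary to assumption. Hence an affine function strictly separates the segments. Since $\langle\mathbf 1,z\rangle=m$ on $\mathcal Z$, it can be taken linear, so Eq. (13) holds for some $w$.

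Next, consider the $4\times mq$ matrix with rows $x,x',y,y'$. Each nonzero column pattern $u\in\{0,1\}^4$ that occurs does so $N_u$ times, with $1\le N_u\le m$. The four logits have covariance $\Sigma=\sum_uN_uuu^\top$. With $\Sigma_0=\sum_uuu^\top$, summed over the same patterns, we have $\Sigma_0\preceq\Sigma\preceq m\Sigma_0$.

On their common range, which has dimension at most four, the density of $N(0,\Sigma)$ is thus at least $m^{-2}$ times that of $N(0,\Sigma_0)$. Eq. (13) describes a nonempty open subset of this range, and there are only finitely many possible matrices $\Sigma_0$. This proves the claim.

By the claim and Eq. (3), with probability at least $1-2q^{4m}e^{-cn/m^2}$, the first $n$ tasks separate all pairs and realize Eq. (13) for all such quadruples. On this event, an $n$-correct code $f$ is a bijection. Put $F=f^{-1}$.

For a step $d$, distinct pairs $(z,z+d)$ are disjoint. By Eq. (1), no task $t\le n$ separates the images of two such pairs under $F$ in opposite directions. So $F(z+d)-F(z)$ does not depend on $z$. Changing one factor at a time shows that $F$ is affine, and hence linear, on $\mathcal Z$. Theorem 1 of [1] states, in our notation, that a bijection of $\mathcal Z$ given by a linear map is a structured permutation. Hence $\Delta_n=0$. ∎
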